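# The Lyapunov Dropout Threshold Is Exact for Channel-Uniform Safety of Excitable Nonlinear Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how far the safety condition of Hu and Tamba for control over state-dependent fading channels can be improved. That condition compares the mean dropout probability with a threshold computed from multiple Lyapunov functions. Let $\tau^*$ be the supremum of the threshold over all such functions. We consider continuous closed loops that are excitable, meaning that disturbances can reach every state, as additive disturbances do. Risk is the larger of the probabilities of failing to converge and of lying outside a large ball. It is measured with channel-independent constants, for the worst initial state and disturbance at each starting position of the machinery. We prove that the worst risk over all finite-state channels with mean dropout at most $\bar\theta$ is exactly $\min\{1,\bar\theta/\tau^*\}$. The condition is therefore necessary as well as sufficient in this sense, for each such loop. When the law of $h$ consecutive losses is known, the worst probability of lying outside a large ball is likewise given exactly by Lyapunov functions indexed by loss patterns. Examples show that neither uniformity over channels nor excitability can be dropped.

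**Note to Practitioners**—A designer often knows the average loss rate of a link but not how moving machinery will arrange the losses in time. For continuous loops with additive disturbances, this paper shows that searching for a better Lyapunov function is then a complete method: no other analysis gives a better channel-independent risk bound. Further gains for the same loop require more information about the channel, such as its mean burst length.

## I. Introduction

### A. Background and Motivation

Forklifts and cranes shadow the radio links of a factory, so the packet losses of a wireless control loop follow the motion of the machinery. Hu and Tamba [1] model this motion as a Markov decision process (MDP) and choose the motion and power policies together. Their design reduces to a linear program because the plant enters it through one inequality,

$$\theta^T\pi<\tau:=\frac{1-\varrho\lambda_1}{\varrho(\lambda_0-\lambda_1)}. \tag{1}$$

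The left side is the stationary mean dropout probability. The right side comes from multiple Lyapunov functions (MLF). These grow by at most a factor $\lambda_0$ when a packet is lost, shrink by a factor $\lambda_1$ when it is delivered, and differ from one another by at most a factor $\varrho$.

Condition (1) looks conservative. It replaces a nonlinear plant by two constant rates that must hold at every state. One might expect a finer analysis to give a larger right side for many plants. This paper proves that, once the Lyapunov functions are optimized, this is impossible for every continuous excitable loop, provided that the guarantee is to be uniform over channels.

### B. Relevant Work and Contributions

Conditions that weigh growth and decay rates by the frequency of each mode go back at least to [2]. They were developed for randomly switched nonlinear systems in [3] and for random and malicious packet losses in [4]. For linear loops, [5] sharpens them using the frequencies of longer patterns, and [6] uses Lyapunov functions indexed by patterns. In the linear case, the Berger–Wang theorem [7] also shows that periodic switching approaches the worst growth rate. That theorem does not apply to nonlinear loops.

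Converse Lyapunov theorems for nonlinear systems are known for input-to-state stability [8] and for stability in probability under a given noise law [9]. Complete certificates for long-run average costs are studied in [10]. These results do not produce one constant rate per mode with a prescribed threshold.

The closest work we know is that of Della Rossa and Tanwani [11] on average dwell time. They characterize the existence of MLF by a trajectory estimate that holds for all switching signals and already depends exponentially on the number of switches. The hypothesis used here contains no rate or growth estimate. It only asks that a failure probability stay bounded away from one.

For continuous excitable loops, the contributions are as follows.

- The worst channel-uniform risk at mean dropout $\bar\theta$ is $\min\{1,\bar\theta/\tau^*\}$ (Theorem V.2). The lower bound holds for each loop, not only for a worst one.
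- When the law of $h$ consecutive losses is known to arbitrary accuracy, pattern-indexed Lyapunov functions give the exact risk for practical safety (Theorem V.4).
- For one given channel, practical safety is robust to small errors in the loss statistics if and only if such functions certify it (Corollary V.5).

The upper bounds are a direct use of the maximal ergodic inequality [12]. The Lyapunov functions are assembled from versions of Willems' available storage [13]. The main new step is a decomposition of trajectories by scale, which combines counting bounds for small and large states with no loss in the constant.

Section II describes the model and Section III defines the risks. Section IV states the assumptions and Section V gives the main results. Section VI applies them to co-design, Section VII contains examples, and Section VIII concludes. The longer proofs are in the Appendix.

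**Notations:** $|\cdot|$ is the infinity norm, $\|w\|=\sup_k|w_k|$, and $\langle\cdot,\cdot\rangle$ is the standard inner product. The classes $\mathcal K$ and $\mathcal K_\infty$ have their usual meaning. Time intervals $[a,b)$ consist of integers.

## II. Heterogeneous System Framework

### A. Markov Decision Process and Channel

Under stationary policies, the region occupied by the machinery and the power level together form a finite Markov chain [1]. We call the state of this chain the *position*.

**Definition II.1 (Channel).** A channel is a finite, irreducible, aperiodic Markov chain $\{s_k\}$ with stationary law $\pi$, together with dropout probabilities $\theta(s)\in[0,1)$. Given the path of the chain, the variables $\gamma_k\in\{0,1\}$ are independent. The value $\gamma_k=0$ denotes a loss and has probability $\theta(s_k)$. The number of positions is not restricted.

Let $\mathcal C(\bar\theta)$ be the class of channels with $\theta^T\pi\le\bar\theta$.

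For $h\ge1$, the *window* at time $k$ is $v_k=(\gamma_k,\dots,\gamma_{k+h-1})$. Its law when $s_0\sim\pi$ is the *window law* of the channel. For a window $v$, let $v^-$ and $v^+$ be obtained by deleting its last and first letter, respectively. Window laws belong to the set $\mathcal S_h$ of laws on $\{0,1\}^h$ under which $v^-$ and $v^+$ are equally distributed. For $\nu\in\mathcal S_h$, let $\mathcal C(\nu,\delta)$ be the class of channels whose window law is within $\delta$ of $\nu$.

### B. Nonlinear Networked Control System

As in [1], the closed loop is a switched system

$$z_{k+1}=f_{\gamma_k}(z_k,w_k), \tag{2}$$

with finite-dimensional state $z$ and disturbance $w$. In the main example, a plant with state $x_k$ receives the input $u_k=K(\hat x_k)$, where $\hat x_k$ is the last delivered state, and $z_k=(x_k,\hat x_{k-1})$. For a window $v$ with first letter $i$, we write $f_v=f_i$.

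## III. Channel-Uniform Stochastic Safety

For a channel and an event $E$ about the trajectory, put

$$\Pr\nolimits_{R,M}[E]=\sum_s\pi_s\sup_{|z_0|\le R,\ \|w\|\le M}\mathbb P\{E\mid s_0=s\}.$$

The supremum is over deterministic initial states and disturbance sequences. Thus the worst case is taken separately at each starting position and then averaged.

**Definition III.1 (Risks).** The *asymptotic risk* and the *practical risk* of (2) over a class $\mathcal C$ of channels are

$$\mathcal R_A(\mathcal C)=\sup_{r,R>0}\ \lim_{k\to\infty}\ \sup_{\mathcal C}\ \Pr\nolimits_{R,0}\big[\,|z_j|\ge r\text{ for some }j\ge k\,\big],$$

$$\mathcal R_P(\mathcal C)=\sup_{M\ge0}\ \inf_{\Delta>0}\ \sup_{R>0}\ \limsup_{k\to\infty}\ \sup_{\mathcal C}\ \Pr\nolimits_{R,M}\big[\,|z_k|\ge\Delta\,\big].$$

**Remark III.2.** The two events correspond to almost sure asymptotic safety and practical safety in probability in [1, Definition III.1]. Here the settling time and the radius $\Delta$ may depend on the class but not on the individual channel. Any guarantee computed from the class alone has this property.

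**Remark III.3.** We use probabilities because (1) does not imply the convergence in expectation asserted in [1, Theorem V.2]. Take $f_0=4z+w$, $f_1=z/2+w$ and $V=|z|$, so that $\tau=1/7$. Let a good position have $\theta=0$ and be left with probability $0.01$. Let a bad position have $\theta=0.9$ and be left with probability $0.1$. Then $\theta^T\pi=0.9/11<1/7$. However, for $w=0$ and $s_0\sim\pi$, we have $\mathbb E|z_k|\ge\frac1{11}(4\cdot0.81)^k|z_0|$. No theorem of [1] is used below.

## IV. Standing Assumptions

**Assumption IV.1 (Continuity).** The maps $f_0,f_1$ are continuous and $f_0(0,0)=f_1(0,0)=0$.

**Assumption IV.2 (Excitability).** There are an integer $n_0$ and finite numbers $\mu(R)$, $R>0$, with the following property. Every $z$ with $|z|\le R$ can be reached from the origin in $n_0$ steps, with all packets delivered, by disturbances of size at most $\mu(R)$.

**Remark IV.3.** Both assumptions hold for the plant $x_{k+1}=f(x_k,u_k)+w_k$ when $f$ and $K$ are continuous and vanish at the origin. The state $(x,\hat x)$ is reached by $w_0=\hat x$ and $w_1=x-f(\hat x,K(\hat x))$.

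The existence of Lyapunov functions is assumed in [1]. Here it is a conclusion, so we state it as a definition.

**Definition IV.4 (MLF and best threshold).** An MLF consists of functions $V_0,V_1$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\chi\in\mathcal K$, and positive constants with $\lambda_1<\lambda_0$ and $\varrho\lambda_1<1$, such that for all $z,w,i$,

$$\alpha_1(|z|)\le V_i(z)\le\alpha_2(|z|),\qquad V_i(z)\le\varrho V_{1-i}(z),$$

$$V_i(f_i(z,w))\le\lambda_iV_i(z)+\chi(|w|).$$

Its threshold is the number $\tau$ in (1). Let $\tau^*\in[0,\infty]$ be the supremum of all thresholds, with $\tau^*=0$ if there is no MLF.

**Definition IV.5 (Certificate of order $h$).** A certificate consists of functions $V_u$, $u\in\{0,1\}^{h-1}$, bounded by $\alpha_1,\alpha_2$ as above, rates $\lambda_v>0$, and a nondecreasing function $\chi\ge0$, such that

$$V_{v^+}(f_v(z,w))\le\lambda_vV_{v^-}(z)+\chi(|w|) \tag{3}$$

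for all $z,w$ and $v\in\{0,1\}^h$. It is *strict* if $\chi\in\mathcal K$. Its *score* at $\nu\in\mathcal S_h$ is

$$\operatorname{sc}(\nu)=\frac{\langle\nu,\lambda\rangle-\lambda_{\min}}{1-\lambda_{\min}}$$

if $\lambda_{\min}=\min_v\lambda_v<1$, and $+\infty$ otherwise.

An MLF necessarily has $\varrho\ge1$. It is therefore a strict certificate of order two with rates $\lambda_{ij}=\varrho\lambda_i$, and its score is $\theta^T\pi/\tau$.

We need one classical result.

**Theorem IV.6 (Maximal ergodic inequality [12]).** If $X_0,X_1,\dots$ is a stationary sequence of nonnegative random variables and $\beta>0$, then

$$\mathbb P\{X_0+\dots+X_{n-1}>\beta n\text{ for some }n\ge1\}\le\mathbb EX_0/\beta.$$

## V. Exact Safety Conditions

A *weight* is a function $c:\{0,1\}^h\to[0,\infty)$. Along a loss sequence we write $c[a,b)=\sum_{j=a}^{b-1}c(v_j)$.

**Proposition V.1.** Suppose that a certificate has score at most $\eta$ at the window law of every channel in $\mathcal C$. Then $\mathcal R_P(\mathcal C)\le\eta$. If the certificate is strict, then also $\mathcal R_A(\mathcal C)\le\eta$.

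*Proof.* Put $\kappa=1-\lambda_{\min}$ and $c(v)=(\lambda_v-\lambda_{\min})/\kappa$. The score equals $\langle c,\nu\rangle$, and $\lambda_v=1+\kappa(c(v)-1)\le e^{\kappa(c(v)-1)}$. Iterating (3) with $\|w\|\le M$ gives

$$\alpha_1(|z_k|)\le e^{\kappa(c[0,k)-k)}\alpha_2(|z_0|)+\chi(M)\sum_{j=1}^ke^{\kappa(c[j,k)-(k-j))}. \tag{4}$$

Fix $\beta\in(0,1)$ and let $a=e^{-\kappa(1-\beta)}<1$. Apply Theorem IV.6 to the two-sided stationary window process, read backward from time $k-1$. Outside an event of probability at most $\eta/\beta$, we have $c[j,k)\le\beta(k-j)$ for all $j\le k$. Then

$$\alpha_1(|z_k|)\le a^k\alpha_2(|z_0|)+\chi(M)/(1-a).$$

The exceptional event depends only on the losses, so it serves all $z_0$ and $w$ at once. Hence $\mathcal R_P\le\eta/\beta$.

If $\chi(0)=0$ and $w=0$, apply Theorem IV.6 forward from time $0$. Outside an event of probability at most $\eta/\beta$, inequality (4) gives $\alpha_1(|z_k|)\le a^k\alpha_2(|z_0|)$ for all $k$. Hence $\mathcal R_A\le\eta/\beta$. Let $\beta\to1$. ∎

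The main theorem shows that this bound cannot be improved.

**Theorem V.2.** Let Assumptions IV.1 and IV.2 hold. For every $\bar\theta\in(0,1)$,

$$\max\{\mathcal R_A(\mathcal C(\bar\theta)),\ \mathcal R_P(\mathcal C(\bar\theta))\}=\min\{1,\ \bar\theta/\tau^*\},$$

where $\bar\theta/0=\infty$ and $\bar\theta/\infty=0$. Moreover, $\tau^*$ is unchanged if one admits only MLF with $\varrho=1$ and a single continuous function $V_0=V_1$.

*Proof.* See the Appendix. ∎

**Remark V.3.** In particular, some MLF satisfies $\bar\theta<\tau$ if and only if both risks are below one. At the threshold $\tau^*$ and beyond, no positive confidence can be guaranteed for both safety notions uniformly over channels.

The next theorem determines what knowledge of correlations is worth for practical safety.

**Theorem V.4.** Let Assumptions IV.1 and IV.2 hold. For every $h\ge1$ and $\nu\in\mathcal S_h$,

$$\lim_{\delta\downarrow0}\mathcal R_P(\mathcal C(\nu,\delta))=\min\{1,\ \inf\operatorname{sc}(\nu)\},$$

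where the infimum is over all certificates of order $h$.

*Proof.* See the Appendix. ∎

**Corollary V.5.** Let Assumptions IV.1 and IV.2 hold, and fix a channel with window laws $\nu_1,\nu_2,\dots$. Then $\inf_{h,\delta}\mathcal R_P(\mathcal C(\nu_h,\delta))$ equals $0$ if a certificate of some order $h$ satisfies $\langle\nu_h,\lambda\rangle<1$. Otherwise it equals $1$.

*Proof.* If there is no such certificate, all scores are at least one and Theorem V.4 applies.

If there is one, define $c$ as in Proposition V.1 and fix $\beta$ with $\langle c,\nu_h\rangle<\beta<1$. On windows of length $h+H-1$, define the weight

$$c'=\Big(\frac1H\,c[0,H)-\beta\Big)^+.$$

Every loss sequence satisfies

$$c[j,k)\le\beta(k-j)+c'[j,k)+H\max c.$$

Apply Theorem IV.6 backward to $c'$ at level $(1-\beta)/2$ and use (4). This shows that the practical risk over any class is at most $2\sup\mathbb Ec'/(1-\beta)$.

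For the given channel, $\mathbb Ec'\to0$ as $H\to\infty$, by the ergodic theorem. For fixed $H$, the quantity $\mathbb Ec'$ is continuous in the window law of order $h+H-1$. The infimum is therefore zero. ∎

## VI. Co-design of Safety and Efficiency

Theorem V.2 identifies the largest valid right side for the co-design program. Let $X(s,a,p)\ge0$ be the stationary frequency of region $s$, action $a$ and power $p$, and let $J(s,a,p)$ be the stage cost. Consider

$$\begin{aligned}\min_X\quad&\textstyle\sum_{s,a,p}J(s,a,p)X(s,a,p)\\ \text{s.t.}\quad&\textstyle\sum_{a,p}X(s',a,p)=\sum_{s,a,p}P(s'\mid s,a)X(s,a,p)\quad\text{for all }s',\\ &\textstyle\sum_{s,a,p}X(s,a,p)=1,\qquad\sum_{s,a,p}\theta(s,p)X(s,a,p)\le\bar\theta.\end{aligned} \tag{5}$$

The policies are obtained by normalizing the $(s,a)$ and $(s,p)$ marginals of $X$. As in [1], the MDP is assumed unichain and aperiodic under every policy.

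**Corollary VI.1.** Let Assumptions IV.1 and IV.2 hold, and let $\bar\theta,\eta\in(0,1)$. Consider all channels produced by solutions of (5), over all such MDPs and dropout tables. Both risks over this class are at most $\eta$ if and only if $\bar\theta\le\eta\tau^*$.

*Proof.* Each solution induces, on its recurrent class, a channel in $\mathcal C(\bar\theta)$. Conversely, each channel in $\mathcal C(\bar\theta)$ arises from an MDP with one action and one power level. Apply Theorem V.2. ∎

## VII. Examples

We use the following special case of (4). If an MLF has threshold $\tau$, and an undisturbed trajectory suffers $D$ losses in $N$ steps, then

$$\alpha_1(|z_N|)\le e^{\kappa(D/\tau-N)}\alpha_2(|z_0|). \tag{6}$$

### A. The networked DC motor

The example in [1] uses $\lambda_0=1.03$, $\lambda_1=0.1$ and $\varrho=1$, so $\tau\approx0.968$. For the matrices printed there, weighted column sums show that $V(x)=|x_1|+0.0046|x_2|$ admits $\lambda_0=1.0015$ and $\lambda_1=0.21$. Since the open loop is unstable, (6) gives $0.998<\tau^*\le1$. Changing the Lyapunov function thus lowers the delivery rate required by (1) from about $3.2\%$ to below $0.2\%$.

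### B. Plants with arbitrary nonlinear growth

Let $\psi:\mathbb R^n\to\mathbb R$ be continuous with $\psi(0)=0$, and consider

$$x_i^+=x_{i+1}+w_i\ \ (i<n),\qquad x_n^+=\psi(x)+u+w_n,\qquad u=-\psi(\hat x).$$

After $n+1$ consecutive deliveries, $|z|\le n\|w\|$. A stretch of $L$ steps without such a run contains at least $\lfloor L/(n+1)\rfloor$ losses. By Markov's inequality, this has probability at most $L\bar\theta/\lfloor L/(n+1)\rfloor$.

Apply this bound to the first $L$ steps for $\mathcal R_A$, and to the last $L$ steps before time $k$ for $\mathcal R_P$. Letting $L\to\infty$ bounds both risks by $(n+1)\bar\theta$. Theorem V.2 then gives

$$\tau^*\ge\frac1{n+1},$$

however fast $\psi$ grows.

Equality holds for $\psi(x)=2x_1$. Start from $x=(0,\dots,0,1)$ and apply $n$ deliveries followed by one loss. This multiplies $x$ by $-2$. Repeating the pattern and using (6) excludes $\tau>1/(n+1)$.

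Correlations can be worth much more than a better MLF. Suppose that a stretch without such a run has $D$ losses and $E$ occurrences of the pair $01$. Then $D+nE\ge L-n$. For mean dropout $\bar\theta$ and mean burst length $b=\bar\theta/\nu(01)$, the limiting risk in Theorem V.4 is therefore at most $\bar\theta(1+n/b)$.

For $n=9$, $b=100$ and $\psi=2x_1$, it follows that certificates of order two have score below one at $\bar\theta=0.9$. Condition (1) stops at $0.1$.

### C. Uniformity over channels cannot be dropped

Let $z$ be scalar, with

$$f_1=\frac z{1+|z|}+w,\qquad f_0=\varphi(|z|)+w.$$

Here $\varphi(0)=0$, $\varphi=1$ on $[1,\infty)$, and $\varphi(t)=\min\{2^{-j},2t-2^{-j-1}\}$ on $[2^{-j-1},2^{-j}]$ for $j\ge0$. Both standing assumptions hold.

For $w=0$, each interval $[-2^{-j},2^{-j}]$ is invariant and is entered after $2^j$ consecutive deliveries. Also $|z_k|\le2|z_0|$. Hence, on every single channel, $z_k\to0$ almost surely and in mean. With disturbances, $|z_k|\le1+\|w\|$ for $k\ge1$.

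However, $\lfloor2^j/3\rfloor$ deliveries followed by one loss return the state $2^{-j}$ to itself. These periodic orbits have loss frequency tending to zero, so (6) gives $\tau^*=0$. The loop is safe on each channel and has no MLF. It has $\mathcal R_P=0$, and hence $\mathcal R_A=1$ by Theorem V.2.

The roles of the two risks can be reversed. With $\xi(t)=t|t|/(1+|t|)$, the loop $f_0=f_1=\xi(z)+w$ has $\mathcal R_A=0$ and $\mathcal R_P=1$. Both risks are therefore needed in Theorem V.2.

### D. Excitability cannot be dropped

Let $z=(a,b)$, with no disturbance input, and put

$$f_0=(2a,\xi(b)),\qquad f_1=(0,\xi(a+b)).$$

If $\gamma_0=1$, the state converges uniformly on bounded sets, whatever the later losses. Both risks are therefore at most $\bar\theta$.

Now start from $(1,0)$ and apply $D$ losses followed by $2^D-1$ deliveries. Since $\xi(t)\ge t-1$ for $t\ge0$, the final state has $b\ge1$. Letting $D\to\infty$ in (6) gives $\tau^*=0$, so the formula of Theorem V.2 fails.

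## VIII. Conclusion

For continuous excitable loops, the mean-dropout condition of [1], optimized over Lyapunov functions, is exactly the condition for channel-uniform safety in probability. The worst risk grows linearly with the mean dropout until it reaches one at $\tau^*$. For practical safety, pattern-indexed Lyapunov functions give the exact risk under any finite window of loss statistics.

The results do not provide an algorithm for $\tau^*$. They also do not determine the risk when the number of positions is bounded in advance.

## Appendix: Proofs

### A. From channels to words

A *word* $g=g_0\cdots g_{L-1}\in\{0,1\}^L$ is read cyclically. Let $\nu^g\in\mathcal S_h$ be the empirical law of its $L$ cyclic windows. Position $i$ of $g$ generates the losses $\gamma_j=g_{(i+j)\bmod L}$.

We use two kinds of *test*, one for each event in Definition III.1.

- A position is *fatal* for the test $(r,R,k)$ if its losses, with $w=0$ and some $|z_0|\le R$, give $|z_j|\ge r$ for some $j\ge k$.
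- It is *fatal* for the test $(M,\Delta,R,k)$ if its losses, with some $\|w\|\le M$ and $|z_0|\le R$, give $|z_k|\ge\Delta$.

Let $F_T(g)$ be the fraction of positions of $g$ that are fatal for a test $T$. The *failure probability* of a channel in $T$ is the corresponding quantity $\Pr_{R,0}[\cdot]$ or $\Pr_{R,M}[\cdot]$.

**Lemma A.1.** Let $g^1,\dots,g^m$ be words, and let $t_1,\dots,t_m>0$ sum to one. There is a sequence of channels with the following properties.

1. Their window laws tend to $\sum_lt_l\nu^{g^l}$.
2. Their mean dropouts are at most the $t$-weighted fraction of zeros in the words.
3. In every test $T$, their failure probabilities have lower limit at least $\sum_lt_lF_T(g^l)$.

*Proof.* Let the states be all positions of all the words. Let $\pi$ spread the mass $t_l$ uniformly over $g^l$. At each step, the chain advances one position with probability $1-\epsilon$ and is otherwise redrawn from $\pi$. All transition probabilities are positive, and $\pi$ is stationary. Put $\theta=1-\epsilon$ at zeros and $\theta=0$ at ones.

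From any position, the first $j$ losses follow the word with probability at least $(1-\epsilon)^{2j}$. Each fatal position is witnessed in finite time. Let $\epsilon\to0$. ∎

Say that a weight $c$ *covers* a test $T$ if $F_T(g)\le\langle c,\nu^g\rangle$ for every word $g$.

### B. From words to Lyapunov functions

**Proposition A.2.** Let Assumptions IV.1 and IV.2 hold, let $c$ be a weight, and let $\epsilon>0$. Consider the following conditions.

- **(P)** For each $M\ge0$ there is $\Delta_M>0$ such that, for each $R$, the weight $c$ covers $(M,\Delta_M,R,k)$ for infinitely many $k$.
- **(A)** For all $r,R>0$, the weight $c$ covers $(r,R,k)$ for some $k\ge1$.

If (P) holds, there is a certificate of order $h$ with continuous functions and rates $\lambda_v=e^{c(v)-1+3\epsilon}$. If (A) also holds, it can be taken strict.

*Proof.* Put $B=(h+n_0)\max c$. Take the losses of a trajectory on an interval $[a,b)$, possibly preceded by $n_0$ ones, and read them as a word. All but at most $h+n_0$ of its cyclic windows coincide with the corresponding windows of the trajectory. So for any covered test, this word has at most

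$$c[a,b)+B \tag{7}$$

fatal positions.

**Step 1: Time spent at large states.** Suppose that $\|w\|\le M$ and $|z_a|\le R$, and let $M'=\max\{M,\mu(R)\}$. We claim that

$$\#\{j\in[a,b):|z_j|\ge\Delta_{M'}\}\le c[a,b)+B. \tag{8}$$

Let $g=1^{n_0}\gamma_a\cdots\gamma_{b-1}$ have length $L$. By (P), choose $k\ge L$ such that $c$ covers $(M',\Delta_{M'},1,k)$.

For a time $j$ counted in (8), start at position $n_0+j-a-k \pmod L$, with the loop at the origin. Keep $w=0$ for $k-n_0-(j-a)$ steps. The loop is still at the origin, and the word is now at position $0$. Steer to $z_a$ during the $n_0$ deliveries, and then replay $w_a,\dots,w_{j-1}$. The state at time $k$ is $z_j$, so the starting position is fatal.

Distinct times $j$ give distinct positions. Hence (7) proves (8).

**Step 2: A bound on the total length.** Consider trajectories with $|z_0|\le R$ of either of the following types.

- *Type P:* $\|w\|\le M$ and $|z_j|\ge\Delta_M$ for all $j<N$.
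- *Type A, when (A) holds:* $w=0$ and $|z_N|\ge r$.

We claim that

$$(1-\epsilon)N\le c[0,N)+\Gamma, \tag{9}$$

where $\Gamma$ depends on $(R,M)$ or $(R,r)$, but not on $N$ or the trajectory.

Put $M=0$ for type A and $r=0$ for type P. Let

$$\phi(t)=t+1+\max\{|f_i(z,w)|:\ i\in\{0,1\},\ |z|\le t,\ |w|\le M\}.$$

Set $R_0=\max\{R,r\}$. Given $R_p$, choose $k_p\ge1$ such that $c$ covers $(M,\Delta_M,R_p,k_p)$ for type P, or $(r,R_p,k_p)$ for type A. Let $H_p$ be the $k_p$-fold iterate of $\phi$ at $R_p$. Choose $R_{p+1}\ge\phi(H_p)$ to be at least the radius $\Delta_{M'}$ that Step 1 assigns to the starting radius $\phi(H_p)$.

Fix an integer $J\ge(1+2B)/\epsilon$. The shells $R_p<|z|\le R_{p+1}$, $0\le p<J$, are disjoint. So one of them is visited at most $N/J$ times during $[0,N)$. Fix this $p$.

Cut $[0,N)$ into maximal *low* intervals, on which $|z_j|\le H_p$, and maximal *high* intervals, on which $|z_j|>H_p$. The first interval is low. Each high interval starts at a state of norm in $(H_p,\phi(H_p)]$, which lies in the chosen shell. There are thus at most $2N/J+1$ intervals.

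The times outside the shell fall into two classes.

1. *Times with $|z_j|>R_{p+1}$.* These lie in high intervals. By (8), a high interval $[a,b)$ contains at most $c[a,b)+B$ of them.

2. *Times with $|z_j|\le R_p$.* These lie in low intervals. Discard those with $j\ge N-k_p$, of which there are at most $k_p$. For any other such $j$ in a low interval $[a,b)$, the definition of $H_p$ gives $j+k_p<b$.

   For type P, this implies $|z_{j+k_p}|\ge\Delta_M$. For type A, we have $|z_b|\ge r$, because either $b=N$ or $|z_b|>H_p$. In both cases $j-a$ is a fatal position of the word $\gamma_a\cdots\gamma_{b-1}$. By (7), the interval contains at most $c[a,b)+B$ such times.

The low and high intervals are disjoint, so each window is charged only once. Summing gives

$$N\le N/J+k_p+c[0,N)+(2N/J+1)B.$$

This proves (9), with $\Gamma=B+\max_{p<J}k_p$.

**Step 3: One function for each disturbance level.** Put

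$$G_N=(1-2\epsilon)N-c[0,N),\qquad \ell_v=c(v)-1+2\epsilon.$$

By (9), trajectories of either type satisfy $G_N\le\Gamma-\epsilon N$.

For each integer $M\ge1$, take a continuous cutoff $\zeta_M$ with values in $[0,1]$. Let it equal $0$ for $|z|\le\Delta_M$ and $1$ for $|z|\ge\Delta_M+1$. Define

$$Y_u^M(z)=\sup\ e^{G_N}\prod_{j<N}\zeta_M(z_j).$$

The supremum is over $N\ge0$ and trajectories from $z$ with $\|w\|\le M$ whose loss sequence begins with $u$. Taking $N=0$ gives $Y_u^M\ge1$.

For fixed $N$, the supremum is continuous in $z$, by compactness. Nonzero terms come from trajectories of type P, so they are $O(e^{-\epsilon N})$ uniformly on balls. Hence $Y_u^M$ is finite and continuous.

Next we define $Y^0$. If (A) holds, let $\Gamma_j$ be the constant in (9) for type A with $R=j$ and $r=1/(j+1)$. Choose a continuous nondecreasing function $\sigma$ that vanishes only at $0$, equals $1$ on $[1,\infty)$, and satisfies $\sigma(1/j)\le e^{-\Gamma_j}$ for $j\ge2$. Put

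$$Y_u^0(z)=\sup\ e^{G_N}\sigma(|z_N|),$$

where the supremum is as before but with $w=0$.

Let $|z|\le R$ for an integer $R\ge2$. A term with $|z_N|\ge1/R$ is at most $e^{\Gamma_R-\epsilon N}$. A term with $1/(j+1)\le|z_N|\le1/j$, where $j\ge R$, is at most $e^{-\epsilon N}$. So $Y_u^0$ is also finite and continuous.

If (A) is not assumed, put $\sigma(t)=\min\{1,t\}$ and $Y_u^0(z)=\sigma(|z|)$. In both cases $Y_u^0(z)\ge\sigma(|z|)$ and $Y_u^0(0)=0$.

Prefixing one step to a trajectory shows that

$$Y_{v^+}^M(f_v(z,w))\le e^{\ell_v}Y_{v^-}^M(z) \tag{10}$$

whenever $M\ge1$, $|w|\le M$ and $|z|\ge\Delta_M+1$. Under (A), it also holds for $M=0$, $w=0$ and all $z$.

Finally, there are constants $C_M$ such that

$$Y_u^M\le C_MY_u^{M+1}\qquad(M\ge0). \tag{11}$$

This is immediate when $Y^0=\sigma$ and $M=0$. Otherwise, split a term of $Y_u^M(z)$ at the first time $j\le N$ with $|z_j|\le\Delta_{M+1}+1$, or at $j=N$ if there is none. The factor before $j$ is at most $Y_u^{M+1}(z)$. The remaining factor is at most the larger of $1$ and the maximum of the functions $Y^M$ on that ball.

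**Step 4: Joining the levels.** Set $t_0=0$ and

$$t_{j+1}=t_j+1+\max\{|f_i(z,w)|:\ i\in\{0,1\},\ |z|\le t_j,\ |w|\le t_j\}.$$

Let $\omega$ interpolate linearly the values $\omega(t_j)=e^{j\epsilon/2}$. It is increasing and unbounded, and

$$\omega(|f_i(z,w)|)\le e^{\epsilon}\omega(|z|)\qquad\text{when }|w|\le|z|. \tag{12}$$

Put $Z_u^0=Y_u^0$ and, for $M\ge1$,

$$Z_u^M(z)=a_M\,\sigma(|z|)\,\omega(|z|)^{M/(M+1)}\,Y_u^M(z).$$

To choose $a_M$, take $Q_M\ge M$ such that $|f_i(z,w)|\le Q_M$ whenever $|z|\le\Delta_M+M$ and $|w|\le M$. Then take $a_M>0$ so small that $Z_u^M(z)\le\sigma(|z|)\le Z_u^0(z)$ for $|z|\le Q_M$. Define

$$V_u=\max_{M\ge0}Z_u^M.$$

On each ball this is a maximum of finitely many continuous functions. It vanishes only at the origin, and it tends to infinity because $Z_u^1$ does. So it has bounds $\alpha_1,\alpha_2\in\mathcal K_\infty$.

Let $z'=f_v(z,w)$, and let $M$ be the least index attaining the maximum in $V_{v^+}(z')$. Suppose that $M\ge1$ and $|w|\le M$. Then $|z'|>Q_M$, which forces $|z|>\Delta_M+M$. Hence $\sigma(|z|)=1$, and (10) and (12) both apply. They give

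$$V_{v^+}(z')\le e^{\ell_v+\epsilon}Z_{v^-}^M(z)\le\lambda_vV_{v^-}(z). \tag{13}$$

By (11), each ratio $Z_u^{M+1}/Z_u^M$ tends to infinity with the norm of its argument. The maximizing index therefore tends to infinity with $|z'|$.

Consequently, for $|w|\le t$, the inequality $V_{v^+}(z')\le\lambda_vV_{v^-}(z)$ can fail only when $z'$ lies in a bounded set depending on $t$. When it fails, $V_{v^-}(z)$ is bounded, so $z$ also lies in a bounded set. It follows that

$$\chi_0(t)=\sup_{v,\,z,\,|w|\le t}\big(V_{v^+}(f_v(z,w))-\lambda_vV_{v^-}(z)\big)^+$$

is finite, continuous and nondecreasing. Thus (3) holds with $\chi(t)=\chi_0(t)+t$.

Under (A), take $w=0$. A maximizing index $M\ge1$ is handled by (13), and the index $M=0$ by (10). Hence $\chi_0(0)=0$ and $\chi\in\mathcal K$. ∎

In the next two proofs we also use that, for $0<p\le1$, the functions $V_u^p$ form a certificate with rates $\lambda_v^p$ and disturbance term $\chi^p$. This follows from $(a+b)^p\le a^p+b^p$.

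### C. Proof of Theorem V.2

Proposition V.1 bounds both risks by $\min\{1,\bar\theta/\tau^*\}$. Let $\tau^c\le\tau^*$ be the best threshold with $\varrho=1$ and a single continuous function. We show that, if both risks are less than some $\eta<1$, then $\tau^c\ge q:=\bar\theta/\eta$.

By Definition III.1, all channels in $\mathcal C(\bar\theta)$ have failure probability at most $\eta$ in the following tests:

- $(r,R,k)$, for all $r,R$ and all sufficiently large $k$;
- $(M,\Delta_M,R,k)$, for all $M$, a suitable $\Delta_M$, all $R$ and all sufficiently large $k$.

Let $T$ be such a test, and let $g$ be a word with a fraction $d$ of zeros. Apply Lemma A.1 to $g$ with weight $\min\{1,\bar\theta/d\}$, giving any remaining weight to the one-letter word $1$. The resulting channels lie in $\mathcal C(\bar\theta)$, so

$$F_T(g)\le\min\{1,\max\{\eta,d/q\}\}\le\eta+(1-\eta)\,d/q.$$

For the last inequality, note that when $d\le q$ the right side is at least both $\eta$ and $d/q$. When $d>q$, it exceeds one.

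Thus, with $h=1$, the weight

$$c(1)=\eta,\qquad c(0)=\eta+(1-\eta)/q$$

satisfies (P) and (A). For $3\epsilon<1-\eta$, Proposition A.2 gives a single continuous function $V$ with rates $\lambda_i=e^{c(i)-1+3\epsilon}$ and $\chi\in\mathcal K$. As $p\to0$, the threshold of $V^p$ satisfies

$$\frac{1-\lambda_1^p}{\lambda_0^p-\lambda_1^p}\longrightarrow\frac{1-\eta-3\epsilon}{1-\eta}\,q.$$

Letting $\epsilon\to0$ gives $\tau^c\ge q$. We have proved that

$$\min\{1,\bar\theta/\tau^c\}\le\max\{\mathcal R_A,\mathcal R_P\}\le\min\{1,\bar\theta/\tau^*\}.$$

Since $\tau^c\le\tau^*$, equality holds throughout. If $\tau^*>0$, choosing $\bar\theta<\tau^*$ gives $\tau^c=\tau^*$. If $\tau^*=0$, this is immediate. ∎

### D. Proof of Theorem V.4

The upper bound follows from Proposition V.1, since a finite score is continuous in $\nu$.

For the lower bound, suppose that the limit is less than some $\eta<1$. Take $\delta\in(0,1)$ so small that

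$$\mathcal R_P(\mathcal C(\nu,2\delta))<\eta\qquad\text{and}\qquad\eta':=\frac{\eta+\delta}{1-\delta}<1.$$

Let $\nu'$ be the mixture of $\nu$ and the uniform law, with weights $1-\delta$ and $\delta$. It lies in $\mathcal S_h$, has positive entries, and is within $\delta$ of $\nu$.

For each $M$ there is $\Delta_M$ such that, for all $R$ and all sufficiently large $k$, the test $T=(M,\Delta_M,R,k)$ has failure probability at most $\eta$ on $\mathcal C(\nu,2\delta)$. For such a test and a vector $y\ge0$ indexed by windows, define

$$\Phi(y)=\sup\Big\{\sum_lt_lF_T(g^l):\ t_l\ge0,\ \sum_lt_l\nu^{g^l}\le y\Big\},$$

where the supremum is over finite families of words. The function $\Phi$ is finite, nonnegative, concave and positively homogeneous.

We claim that $\Phi(\nu')\le\eta$. For a feasible family, the remainder $\nu'-\sum_lt_l\nu^{g^l}$ is a nonnegative circulation on the graph with one edge $v^-\to v^+$ for each window $v$. It is therefore a nonnegative combination of cycles, and each cycle spells a word. Adding these words completes the family to a mixture with window law exactly $\nu'$. Lemma A.1 now gives the claim.

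Let $c$ be a supergradient of $\Phi$ at the interior point $\nu'$. Homogeneity gives

$$\langle c,\nu'\rangle=\Phi(\nu')\le\eta\qquad\text{and}\qquad0\le\Phi(y)\le\langle c,y\rangle\quad\text{for all }y\ge0.$$

Thus $c\ge0$, its entries are at most $2^h/\delta$, and it covers $T$. Round its entries up to multiples of $\delta$. The rounded weight still covers $T$ and satisfies $\langle c,\nu\rangle\le\eta'$. It belongs to a finite set that does not depend on $T$.

Apply the pigeonhole principle first over $k$, then over integers $R$, and then over integers $M$. One weight $c$ serves for infinitely many $M$, for infinitely many $R$ at each of these, and for infinitely many $k$ at each such pair. Decreasing $M$ or $R$ creates no new fatal positions, so this weight satisfies (P).

For $3\epsilon<1-\eta'$, take the certificate given by Proposition A.2. As $p\to0$, the score of its $p$-th power at $\nu$ tends to

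$$\frac{\langle c,\nu\rangle-\min c}{1-3\epsilon-\min c}\le\frac{\eta'}{1-3\epsilon}.$$

Letting $\epsilon\to0$ and then $\delta\to0$ gives $\inf\operatorname{sc}(\nu)\le\eta$, as required. ∎
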